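\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Structure in Hybrid Probabilistic Zonotopes:\\ A Sharp Inverse-Cube Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hybrid Probabilistic Zonotope (HProbZ) builds a predictive distribution from binary, bounded, and Gaussian generators. The first two have a price. Binary generators confine the mode centers to an affine image of a cube, and a diagonal bounded generator loses up to $0.176$ nats of entropy per dimension. We determine how small each price can be made, for heads without equality constraints, when the generator matrix is arbitrary and has at most $R$ columns per dimension. As $R\to\infty$, both prices equal $(1+o(1))\kappa_4^2/(48R^3)$ nats per dimension, where $\kappa_4$ is the excess kurtosis of one factor. For binary generators and a standard Gaussian target, the least mean squared best-mode error per coordinate is $4^{-R}\bigl(1+(1+o(1))/(6R^3)\bigr)$, against $4^{-R}$ for freely placed means. For bounded generators of full row rank, the constant $0.176$ can be lowered to $(3/100+o(1))R^{-3}$ and no further. The lower bounds hold for every such matrix in every dimension. Random tight frames attain them as the dimension grows.
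\end{abstract}

\section{Introduction}

A structured prediction head describes a complicated distribution with few numbers, and gives up some accuracy in return. The HProbZ head of Zhang and Alanwar~\cite{za} makes this exchange twice. It describes $2^{n_b}$ mode centers with $n_b$ generator vectors, where a mixture head would store every center. It also describes drift by uniform factors, which have less entropy than Gaussian ones. Zhang and Alanwar study the first exchange empirically, through the best-mode error as $n_b$ grows. For the second they prove a structure--density trade-off: a diagonal bounded generator costs at most $\frac12\log(\pi e/6)\approx0.176$ nats per dimension. They leave non-diagonal generators to future work.

We ask how far the best generator matrix can reduce these two costs. With $R$ generators per dimension, both follow one law as $R\to\infty$, and we find its exact constant (Tab.~\ref{tab:position}).

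\textbf{Contributions.} \textbf{(i)} For a standard Gaussian target, the best binary generator matrix falls short of freely placed means by $(1+o(1))/(12R^3)$ nats per dimension (\S\ref{sec:binary}). This identifies the high-rate gap between linear binary codebooks and Shannon's limit. \textbf{(ii)} Over bounded generator matrices of full row rank, the best constant in the structure--density trade-off is $(3/100+o(1))R^{-3}$ (\S\ref{sec:bounded}). \textbf{(iii)} Both lower bounds come from a deviation inequality whose leading term is the true variance. It requires no randomness or incoherence of the matrix (App.~\ref{app:tools}).

\begin{table}[t]
\centering\small
\caption{Price in nats per dimension with $R$ generators per dimension (or $2^{Rd}$ free means). The symbol $\sim$ refers to $R\to\infty$. The upper block concerns a standard Gaussian target.}
\label{tab:position}
\begin{tabular}{llc}
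\toprule
\textbf{Quantity} & \textbf{Design} & \textbf{Price}\\
\midrule
Best-mode error & Free means, $d\to\infty$~\cite{ct} & $0$\\
 & Binary generators, sign-of-linear encoder~\cite{skhm} & $\sim R\log2$\\
 & \textbf{Best binary generator matrix (this paper)} & $\sim 1/(12R^3)$\\
\midrule
Entropy gap & Diagonal bounded generator, $R=1$~\cite{za} & $0.176$\\
 & $R$ equal generators on each axis~\cite{bcg} & $\sim 3/(100R^2)$\\
 & \textbf{Best bounded generator matrix (this paper)} & $\sim 3/(100R^3)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

An HProbZ without equality constraints is the law in $\R^d$ of
\[
c+G_b\beta+G_d\alpha+G_s\nu ,
\]
where $\beta$ is uniform on $\{-1,1\}^{n_b}$, $\alpha$ is uniform on $[-1,1]^{n_d}$, $\nu$ is standard Gaussian, and the three are independent. Scaled to unit variance, a binary factor has excess kurtosis $\kappa_4=-2$ and a bounded factor has $\kappa_4=-6/5$.

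Logarithms are natural. We write $h$ for differential entropy, $\gamma_d$ for the standard Gaussian law and its density, and $|\cdot|$ for the Euclidean norm. The constant $C$ and the constants in $O(\cdot)$ are absolute and may change from line to line. A \emph{Haar matrix} is a uniformly random matrix with orthonormal rows.

For $Y\sim\gamma_d$, any set of at most $2^{Rd}$ points has mean squared distance at least $4^{-R}d$ from $Y$. Free codebooks approach this value as $d\to\infty$~\cite{ct}. This is the benchmark set by a mixture head with unrestricted means.

\paragraph{The gap.} Shannon's bound does not see the cube structure of the modes. The entropic central limit theorem does see the fourth cumulant, but it works in fixed dimension. When the number of generators is proportional to $d$, the divergences involved grow linearly in $d$ and the usual Edgeworth expansion is unavailable. A lower bound must also cover every matrix, including those with unequal columns, clustered columns, or a few enormous singular values.

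\section{The Price of Binary Generators}
\label{sec:binary}

\begin{definition}[Best-mode error and its price]
For $c\in\R^d$, $G\in\R^{d\times n}$ with $n\le Rd$, and $Y\sim\gamma_d$, put
\[
D(c,G)=\frac1d\,\E\min_{\beta\in\{-1,1\}^n}|Y-c-G\beta|^2,\qquad
\Delta_R(c,G)=R\log2+\tfrac12\log D(c,G).
\]
\end{definition}

Thus $D=4^{-R}e^{2\Delta_R}$. The price $\Delta_R$ is the rate, in nats per dimension, that free means could save at the same error.

\begin{theorem}[Binary generators]
\label{thm:binary}
There are absolute constants $C,R_0$ such that the following hold for every real $R\ge R_0$.

\noindent\textup{(i)} \textbf{Lower bound.} For all $d\ge1$, $n\le Rd$, $c\in\R^d$ and $G\in\R^{d\times n}$,
\[
\Delta_R(c,G)\ge\frac{1-CR^{-1/6}}{12R^3}.
\]
\textup{(ii)} \textbf{Construction.} If $A$ is a $d\times\lfloor Rd\rfloor$ Haar matrix, then
\[
\limsup_{d\to\infty}\Bigl(R\log2+\tfrac12\log\E_A D(0,A)\Bigr)\le\frac1{12R^3}+\frac C{R^4}.
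\]
\end{theorem}

\begin{proof}[Proof sketch]
If the price is small, the label of the best mode is nearly uniform, and most singular values of $G$ are close to $1$. For a uniform label, $G\beta$ has negative kurtosis along each generator. For the actual label, $c+G\beta$ is almost exactly Gaussian. A test function that adds up these kurtoses separates the two label distributions, and this gives (i). For (ii), we find a point $m$ of the solid cube with $Am\approx Y$ whose randomized rounding has large entropy. A conditional second-moment argument shows that some rounding of $m$ is close enough. See App.~\ref{app:binlow} and~\ref{app:binup}.
\end{proof}

\paragraph{Where the constant comes from.} In a tight frame with equal columns, each generator supplies a fraction $1/R$ of the variance in its own direction. It leaves an excess kurtosis of $\kappa_4/R^2$ there, which costs $\kappa_4^2/(48R^4)$ nats. There are $Rd$ such directions in only $d$ dimensions. The theorem shows that their costs nevertheless add.

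\paragraph{Nearly optimal matrices are nearly tight frames.} The proof also gives the following. If $\Delta_R(c,G)\le R^{-3}$, then all but an $O(R^{-1/2})$ fraction of the $d$ singular values of $G$ lie within $R^{-5/4}$ of $1$. For large $R$ and $d$, this rules out matrices with independent Gaussian entries, whose singular values have relative spread of order $R^{-1/2}$.

\section{The Price of Bounded Generators}
\label{sec:bounded}

\begin{definition}[Entropy price]
For $G\in\R^{d\times n}$ of rank $d$ and $\alpha$ uniform on $[-1,1]^n$, put
\[
\Gamma(G)=\frac1d\Bigl(h\bigl(\N(0,GG^\top/3)\bigr)-h(G\alpha)\Bigr)
=\frac1d\,\KL\bigl(G\alpha\,\big\|\,\N(0,GG^\top/3)\bigr).
\]
\end{definition}

Adding $G_s\nu$ to both laws can only reduce their divergence. By lower semicontinuity, the original value is recovered as $G_s\to0$. So $\Gamma(G)$ is the least bound on the within-mode entropy gap per dimension that holds at every noise level. For diagonal $G$ it is the constant $\frac12\log(\pi e/6)$ of~\cite[Prop.~5]{za}.

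\begin{theorem}[Bounded generators]
\label{thm:bounded}
There are absolute constants $C,R_0$ such that the following hold for every real $R\ge R_0$.

\noindent\textup{(i)} \textbf{Lower bound.} For all $d\ge1$, $n\le Rd$ and $G\in\R^{d\times n}$ of rank $d$,
\[
\Gamma(G)\ge\frac{3\,(1-CR^{-1/6})}{100R^3}.
\]
\textup{(ii)} \textbf{Construction.} There are $d\times\lfloor Rd\rfloor$ matrices $A_d$ with orthonormal rows such that
\[
\limsup_{d\to\infty}\Gamma(A_d)\le\frac3{100R^3}+\frac C{R^5}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Part (i) uses the same test function, now with a Gaussian reference measure. For (ii), take a Haar matrix and project its output back to $\R^n$. The coordinates of the resulting vector are slightly non-Gaussian. A truncated second moment shows that their $n$ scalar divergences account for the whole entropy gap, to leading order. See App.~\ref{app:bddlow} and~\ref{app:bddup}.
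\end{proof}

\section{Related Work}

\paragraph{Structured codebooks.} Linear images of binary words are a classical family of codebooks~\cite{hh}. They are the two-codeword case of additive quantization~\cite{bl}, and have recently been used for visual tokenization~\cite{hyper}. Sparse regression codes reach Shannon's limit with sections whose size grows with the dimension~\cite{vjt}. Shevchenko et al.~\cite{skhm} find the optimal error of the decoder $G\beta$ when the encoder is the sign of a linear map; that error is of order $1/R$. Theorem~\ref{thm:binary} allows every encoder. We know of no earlier determination of the order of its gap to Shannon's limit.

\paragraph{Entropy of projections.} The inequality of Zamir and Feder~\cite{zf} gives $\Gamma(G)\le\frac12\log(\pi e/6)$ for every $G$. In one dimension, the coefficient $\kappa_4^2/48$ is due to Bobkov, Chistyakov and G\"otze~\cite{bcg}. Reeves~\cite{reeves} bounds the divergence of projections by Gaussian matrices. For noisy observations through rotationally invariant matrices there are replica formulas~\cite{tcvs}, proved under a high-temperature condition in~\cite{lfsw}. Those results concern particular ensembles, while our lower bounds concern all matrices.

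\paragraph{Techniques.} Lemma~\ref{lem:dev} combines the martingale representation of relative entropy~\cite{lehec} with the idea of second-order concentration~\cite{bgs}. Our second moment resembles those used for the discrepancy of Gaussian matrices~\cite{tmr}. Conditioning first on an approximate mean follows Bolthausen~\cite{bolt} and Ding and Sun~\cite{ds}. Boosting a subexponential probability by concentration goes back to Frieze~\cite{frieze}.

\section{Conclusion}

Dense generators make both structured parts of an HProbZ much cheaper than axis-aligned ones suggest. With $R$ generators per dimension, the unavoidable price is $(1+o(1))\kappa_4^2/(48R^3)$ nats per dimension.

\paragraph{Limitations.} The law is asymptotic in $R$, and we have not optimized $R_0$. It gives no numerical prediction for the small heads trained in~\cite{za}. The two generator types are priced separately and without equality constraints. Theorem~\ref{thm:binary} concerns squared error and an isotropic Gaussian target. The constructions require $d\to\infty$. They provide neither an efficient search for the best mode nor a closed-form likelihood.

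\appendix
\bigskip
\noindent\textbf{Appendix outline.} \textbf{A} Auxiliary Results (a deviation inequality, the test function, Haar matrices). \textbf{B} Full Proofs (the two lower bounds, then the two constructions). Throughout, $Z$ and $Z'$ are independent standard normal scalars.

\section{Auxiliary Results}
\label{app:tools}

\subsection{A Deviation Inequality with the True Variance}

Let $\iota(m)=\sum_{j\ge1}m^{2j}/(2j(2j-1))\ge m^2/2$. This is the divergence of a sign with mean $m$ from a fair sign.

\begin{lemma}
\label{lem:dev}
Suppose that either

\textup{(a)} $\mu$ is uniform on $\{-1,1\}^n$, and $f$ is multilinear with $\|\nabla^2f\|_{\rm op}\le\eta$ on $\{-1,1\}^n$; or

\textup{(b)} $\mu=\gamma_n$, and $f$ is smooth, $f$ and $\nabla f$ are bounded, and $\|\nabla^2f\|_{\rm op}\le\eta$ on $\R^n$.

\noindent Then every probability measure $Q$ with $K=\KL(Q\|\mu)<\infty$ satisfies
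\[
|\E_Qf-\E_\mu f|\le\sqrt{2K}\,\Bigl(\sqrt{\Var_\mu f}+4\eta\sqrt{K+1}\Bigr).
\]
\end{lemma}

\begin{proof}
\textbf{(a)} The Hessian is multilinear, so its bound extends to $[-1,1]^n$. Let $\beta\sim Q$, and let $T$ contain each index independently with probability $t$. Let $\beta^t$ equal $\beta$ on $T$ and $0$ elsewhere. Put $m_i^t=\E[\beta_i\mid(\beta^t_j)_{j\ne i}]$, and write $Q_T,\mu_T$ for the marginals on $T$.

The derivative in $t$ of an average over $T$ is the sum over $i$ of the expected effect of inserting $i$. Since $\partial_if$ does not depend on coordinate $i$, this and the chain rule for divergence give
\[
\frac{d}{dt}\E f(\beta^t)=\E\ip{m^t}{\nabla f(\beta^t)},\qquad
\frac{d}{dt}\E\,\KL(Q_T\|\mu_T)=\sum_i\E\,\iota(m^t_i)\ge\tfrac12\E|m^t|^2 .
\]
Integrate over $t\in[0,1]$ and use $f(0)=\E_\mu f$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:cs}
|\E_Qf-\E_\mu f|\le\sqrt{2K}\Bigl(\int_0^1\E_Q|\nabla f(\beta^t)|^2dt\Bigr)^{1/2}.
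\end{equation}
With $\mu$ in place of $Q$, the Walsh expansion shows that the integral is
\[
\sum_{U\ne\emptyset}\hat f(U)^2\int_0^1|U|\,t^{|U|-1}dt=\Var_\mu f .
\]

To compare the two integrals, fix $T$ and put $V(\beta)=|\nabla f(\beta^t)|$. Let $u$ be a unit vector with $V=\ip u{\nabla f(\beta^t)}$. Flipping coordinate $i$ decreases $V$ by at most $2|(\nabla^2f(\beta^t)u)_i|$. So the squared decreases sum to at most $4\eta^2$.

By~\cite[Thm.~6.7]{blm}, a function of independent variables whose squared coordinatewise decreases sum to at most $v$ exceeds its mean by $s$ with probability at most $e^{-s^2/(2v)}$. Hence $\E_\mu\exp\bigl((V-\E_\mu V)_+^2/(16\eta^2)\bigr)\le2$. The variational formula for divergence now gives $\E_Q(V-\E_\mu V)_+^2\le16\eta^2(K+1)$. Therefore
\[
\|V\|_{L^2(Q)}\le\|V\|_{L^2(\mu)}+4\eta\sqrt{K+1}.
\]
Apply Minkowski's inequality over $(t,T)$ in~\eqref{eq:cs}.

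\textbf{(b)} For Brownian motion $B$, write $f(B_1)-\E_\mu f=\int_0^1\ip{v_t(B_t)}{dB_t}$, where $v_t(x)=\E\nabla f(x+B_{1-t})$. Each $v_t$ is bounded and $\eta$-Lipschitz. Put $\mathcal V=\int_0^1|v_t(B_t)|^2dt$. Then $\E\mathcal V=\Var_\mu f$, and
\[
\E\exp\bigl(\lambda(f(B_1)-\E_\mu f)-\lambda^2\mathcal V/2\bigr)=1\qquad(\lambda\in\R).
\]
Tilt Wiener measure by $(dQ/d\mu)(B_1)$. The tilted law $Q^*$ has divergence $K$. The variational formula, optimized over $\lambda$, gives $|\E_Qf-\E_\mu f|\le\sqrt{2K\,\E_{Q^*}\mathcal V}$.

By Talagrand's inequality $W_2(\cdot,\gamma_n)^2\le2\KL(\cdot\|\gamma_n)$~\cite{tal}, the tilted and untilted laws of $B_t$ are within $\sqrt{2K}$ in $W_2$. So $\sqrt{\E_{Q^*}\mathcal V}\le\sqrt{\Var_\mu f}+\eta\sqrt{2K}$.
\end{proof}

\subsection{The Test Function}

For $0<\omega\le1/4$, define a bounded substitute for the fourth Hermite polynomial:
\[
\varphi(x)=\omega^{-4}\bigl(2e^{2\omega^2}\cos2\omega x-8e^{\omega^2/2}\cos\omega x+6\bigr).
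\]
The generating function of the probabilists' Hermite polynomials gives
\[
\varphi=\sum_{j\ge4\text{ even}}\frac{\varphi_j}{j!}H_j,\qquad \varphi_j=(-1)^{j/2}\omega^{j-4}(2^{j+1}-8).
\]
Thus $\E\varphi(Z)=0$ and $v:=\sum_j\varphi_j^2/j!=24+O(\omega^4)$. Moreover, for $|\delta|\le1/2$,
\begin{equation}
\label{eq:mismatch}
\begin{split}
\E\varphi(m+\sqrt{1+\delta}\,Z)&=\omega^{-4}\bigl(2e^{-2\omega^2\delta}\cos2\omega m-8e^{-\omega^2\delta/2}\cos\omega m+6\bigr)\\
&=O\bigl(\omega^{-4}(\delta^2+m^2)\bigr),
\end{split}
\end{equation}
because the terms linear in $\delta$ cancel.

Let $P$ be an orthogonal projection of rank $r$ in $\R^n$, and let $0<\theta\le r/n$. Put $p_k=P_{kk}$. For the indices with $p_k>0$, define unit vectors $a_k$ and weights $w_k$, and then $F$ and $S$, by
\[
a_k=\frac{Pe_k}{\sqrt{p_k}},\quad w_k=p_k\min(p_k,2\theta),\quad
F(x)=\sum_kw_k\varphi(\ip{a_k}x),\quad S=\sum_kw_k\|a_k\|_4^4 .
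\]
Note that $F(x)=F(Px)$. Since $\sum_kp_ka_ka_k^\top=P$,
\begin{equation}
\label{eq:frame}
\sum_kw_ka_ka_k^\top\preceq2\theta I,\qquad\sum_kw_k\le2\theta r .
\end{equation}
The $l$th coordinate of $a_k$ is $a_{kl}=\sqrt{p_l}\,\ip{a_k}{a_l}$, and $w_l\le p_l^2$. Also $p^3\min(p,2\theta)\ge4\theta^3p-3\theta^4$ for all $p\ge0$. Consequently
\begin{equation}
\label{eq:S}
S\ge\sum_{k,l}w_kw_l\ip{a_k}{a_l}^4,\qquad
S\ge\sum_kw_kp_k^2\ge4\theta^3r-3\theta^4n\ge r\theta^3 .
\end{equation}

\begin{lemma}
\label{lem:test}
\textup{(i)} If $X$ has independent fair-sign coordinates, or independent coordinates uniform on $[-\sqrt3,\sqrt3]$, then $\E F(X)=(\kappa_4+O(\omega^2))S$.

\noindent\textup{(ii)} Under $\gamma_n$, $F$ has mean $0$ and variance at most $vS$. Everywhere, $\|\nabla^2F\|_{\rm op}\le C\omega^{-4}\theta$ and $|\nabla F|\le C\omega^{-4}\theta\sqrt r$.

\noindent\textup{(iii)} Let $f$ be the multilinear polynomial equal to $F$ on $\{-1,1\}^n$. Then $\|\nabla^2f\|_{\rm op}\le C\omega^{-4}\theta$ there, and under the uniform measure
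\[
\sqrt{\Var f}\le\bigl(\sqrt v+C\omega^{-4}\sqrt\theta\bigr)\sqrt S .
\]
\end{lemma}

\begin{proof}
\textbf{Part (i).} For $|x|\le1/2$ we have $\log\E\cos(xX_1)=-x^2/2+\kappa_4x^4/24+O(x^6)$. So for a unit vector $a$ and $0<s\le1/2$,
\begin{equation}
\label{eq:cf}
e^{s^2/2}\,\E\cos(s\ip aX)=1+\bigl(\kappa_4s^4/24+O(s^6)\bigr)\|a\|_4^4 .
\end{equation}
Substitute $s=2\omega$ and $s=\omega$ into the definition of $\varphi$.

\textbf{Part (ii).} The variance is $\sum_j(\varphi_j^2/j!)\sum_{k,l}w_kw_l\ip{a_k}{a_l}^j$, which is at most $vS$ by~\eqref{eq:S}. The derivative bounds follow from~\eqref{eq:frame}.

\textbf{Part (iii): perturbed frames.} Suppose $0<s\le1$ and $b_k\in\mathbb C^n$ satisfy $|b_{ki}-sa_{ki}|\le a_{ki}^2$. Jensen's inequality gives $(\sum_ia_{ki}^2|x_i|)^2\le\sum_ia_{ki}^2x_i^2$. Hence~\eqref{eq:frame} implies
\begin{equation}
\label{eq:pert}
\sum_kw_k|b_k^\top x|^2\le8\theta|x|^2\qquad(x\in\R^n).
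\end{equation}

\textbf{Part (iii): Hessian.} Let $s\in\{\omega,2\omega\}$. The multilinear extension of $e^{\mathrm is\ip{a_k}\beta}$ is $\prod_i(\cos sa_{ki}+\mathrm ix_i\sin sa_{ki})$. Its Hessian at a vertex $\beta$ is the off-diagonal part of
\[
-e^{\mathrm is\ip{a_k}\beta}b_kb_k^\top,\qquad b_{ki}=\sin(sa_{ki})\,e^{-\mathrm isa_{ki}\beta_i}.
\]
Since $|\sin(x)e^{\pm\mathrm ix}-x|\le x^2$, inequality~\eqref{eq:pert} applies. The real part of the weighted sum of these matrices has norm at most $8\theta$, and so does its diagonal. This proves the Hessian bound.

\textbf{Part (iii): variance.} Put $t_k=(\tan sa_{ki})_i$ and $\zeta_k=e^{s^2/2}\prod_i\cos sa_{ki}$. On the cube,
\[
e^{s^2/2}\cos(s\ip{a_k}\beta)=\zeta_k\sum_{|U|\text{ even}}(-1)^{|U|/2}\prod_{i\in U}t_{ki}\beta_i .
\]
So the degree-$j$ Walsh coefficients of $f$ are entries of a symmetric tensor $T_j$. This tensor is a combination over $s\in\{\omega,2\omega\}$ of the tensors $\sum_kw_k\zeta_kt_k^{\otimes j}$, with coefficients $O(\omega^{-4})$. Therefore $\Var f\le\sum_{j\ge2\text{ even}}|T_j|^2/j!$.

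Replacing each $\zeta_kt_k^{\otimes j}$ by $(sa_k)^{\otimes j}$ turns $T_j$ into $T_j^0=\varphi_j\sum_kw_ka_k^{\otimes j}$, with $\varphi_2=0$. As in (ii), $\sum_j|T_j^0|^2/j!\le vS$.

We have $|t_k|\le1$ and $|t_{ki}-sa_{ki}|\le a_{ki}^2$. By~\eqref{eq:cf}, also $|\zeta_k-1|\le C\|a_k\|_4^2$. Telescope $\zeta_kt_k^{\otimes j}-(sa_k)^{\otimes j}$ into $j+1$ terms. Because $j\ge2$, each term has the form $b_k\otimes y_k$ up to the order of its factors, with $b_k\in\{t_k,sa_k\}$ and $|y_k|\le C\|a_k\|_4^2$. The adjoint of~\eqref{eq:pert} gives
\[
\Bigl|\sum_kw_k\,b_k\otimes y_k\Bigr|^2\le8\theta\sum_kw_k|y_k|^2\le C\theta S .
\]
Thus $|T_j-T_j^0|\le C(j+1)\omega^{-4}\sqrt{\theta S}$. The triangle inequality finishes the proof, since $\sum_j(j+1)^2/j!<\infty$.
\end{proof}

\subsection{Haar Matrices}

Let $A'$ be an $\ell\times N$ Haar matrix with $\ell\ge2$ and $N\ge\ell+3$. We use two classical densities~\cite[Ch.~7]{eaton}. For a unit vector $u$, the vector $A'u$ has density $c_N(1-|x|^2)^{(N-\ell-2)/2}$ on the unit ball, where, with Euler's gamma function,
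\[
c_N=\frac{\Gamma(N/2)}{\pi^{\ell/2}\,\Gamma((N-\ell)/2)}.
\]
The image of an orthonormal pair is an $\ell\times2$ matrix $X$ with density $c_Nc_{N-1}\det(I-X^\top X)^{(N-\ell-3)/2}$ on $\{X^\top X\preceq I\}$. Note that $c_{N-1}\le c_N$.

\begin{lemma}
\label{lem:haar}
Let $u,u'$ be unit vectors with $q=\ip u{u'}\in(-1,1)$.

\noindent\textup{(i)} The density of $(A'u,A'u')$ is at most $c_N^2(1-q^2)^{-\ell/2}$.

\noindent\textup{(ii)} Let $0<a\le\min(1/2,\ell/N)$ and $p=\Prob(|A'u|^2\le a)$. Then
\[
\frac{\Prob(|A'u|^2\le a,\ |A'u'|^2\le a)}{p^2}\le
\min\Bigl\{2\exp\frac{\ell q^2}{(1-q^2)^2},\ \frac{(1-a)^{-N}}{(1-q^2)^{\ell/2}}\Bigr\}.
\]
\end{lemma}

\begin{proof}
A linear change of variables from an orthonormal pair shows that the joint density, on its support, is
\[
c_Nc_{N-1}(1-q^2)^{-\ell/2}\Bigl[\frac{(1-|x|^2)(1-|x'|^2)-(q-\ip x{x'})^2}{1-q^2}\Bigr]^{(N-\ell-3)/2}.
\]
The bracket is the determinant above, so it is at most $1$. This proves (i). The second bound in (ii) follows from (i) and
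\begin{equation}
\label{eq:cap}
p\ge c_N(1-a)^{N/2}\vol\{x\in\R^\ell:|x|^2\le a\}.
\end{equation}

The bracket is also at most
\[
(1-|x|^2)(1-|x'|^2)\,\frac{1-(q-\ip x{x'})^2}{1-q^2}\le(1-|x|^2)(1-|x'|^2)\exp\frac{2q\ip x{x'}}{1-q^2}.
\]
So for $|x|^2,|x'|^2\le a$, the joint density is at most $2(1-q^2)^{-\ell/2}e^{t\ip x{x'}}$ times the product of its marginals, where $t=(N-\ell-3)q/(1-q^2)$. Averaging over the direction of $x'$ bounds the exponential by $e^{t^2a^2/(2\ell)}$. Both this quantity and $(1-q^2)^{-\ell/2}$ are at most $\exp\bigl(\ell q^2/(2(1-q^2)^2)\bigr)$.
\end{proof}

In the constructions, $n=\lfloor Rd\rfloor$, $\ell=d-O(1)$ and $N=n-O(1)$. There $o(\cdot)$ refers to $d\to\infty$ with the other parameters fixed. Put
\[
\rho=R^{-1/2},\qquad J=-\tfrac12\log(1-\rho^2).
\]
For fixed $s>0$, Stirling's formula gives
\begin{equation}
\label{eq:stirling}
\frac1d\log\bigl(c_N(ns^2)^{-\ell/2}\bigr)\to RJ-\tfrac12\log(2\pi e)+\tfrac12\log\frac{1-\rho^2}{s^2}.
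\end{equation}
For a fixed vector $\xi$, rotational invariance gives
\begin{equation}
\label{eq:proj}
A'^\top A'\xi=B\xi+\sqrt{B(1-B)}\,|\xi|\,u ,
\end{equation}
where $B\to\rho^2$ in probability and $u$ is a uniform unit vector orthogonal to $\xi$.

\section{Full Proofs}

Throughout, $R$ is larger than a suitable absolute constant. In the two lower bounds we take $\omega=R^{-1/12}$ and $M=dR^{-3}$. Replacing $G$ by a block-diagonal matrix of copies of $G$, and repeating $c$, changes none of $n/d$, $D$ and $\Gamma$. So we may assume $M\ge1$.

\subsection{Proof of Theorem~\ref{thm:binary}(i)}
\label{app:binlow}

\textbf{The label is nearly uniform.} Write $\Delta=\Delta_R(c,G)$ and $D=D(c,G)$. We may assume $\Delta\le R^{-3}$. Then $D\le2\cdot4^{-R}$ and $dD\le M$.

Let $\beta$ be the label of the best mode, with ties broken by a fixed order. Let $Q$ be its law, $\mu$ the uniform law, and $W=Y-c-G\beta$. The Shannon entropy of $\beta$ equals $h(Y)-h(W\mid\beta)$, which is at least $\frac d2\log(1/D)$ because $\E|W|^2=dD$. Hence
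\[
K:=\KL(Q\|\mu)\le d\Delta\le M,\qquad|\E\beta|^2\le2\sum_i\iota(\E\beta_i)\le2M .
\]
Write $\beta^\circ,W^\circ$ for the centered variables. Then $Y=G\beta^\circ+W^\circ$ and $\E|W^\circ|^2\le dD$.

\textbf{The spectrum is nearly flat.} Let $\Pi$ be an orthogonal projection of rank $s$ in $\R^n$. The multilinear form of $|\Pi\beta|^2$ has Hessian $2(\Pi-\operatorname{diag}\Pi)$, of norm at most $2$. Under $\mu$ it has mean $s$ and variance at most $2s$. Lemma~\ref{lem:dev}(a) gives $|\E_Q|\Pi\beta|^2-s|\le C(\sqrt{sM}+M)$, and so
\begin{equation}
\label{eq:iso}
\|\Pi\beta^\circ\|_{L^2}=\sqrt s+O(\sqrt M).
\end{equation}

Put $\delta=R^{-5/4}$. Among the $d$ singular values of $G$, zeros included, let $s_+$ exceed $1+\delta$ and let $s_-$ be below $1-\delta$. Project the identity $Y=G\beta^\circ+W^\circ$ onto the corresponding left singular spaces. Apply~\eqref{eq:iso} to the right singular spaces, which have dimension $s_+$ and at most $s_-$. This gives
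\[
\sqrt{s_+}\ge(1+\delta)\sqrt{s_+}-C\sqrt M,\qquad
\sqrt{s_-}\le(1-\delta)\sqrt{s_-}+C\sqrt M .
\]
Thus $s_\pm\le CM/\delta^2=CdR^{-1/2}$. Let $P$ project onto the right singular space of the remaining $r=(1-O(R^{-1/2}))d$ singular values. Build $F$ from $P$ and $\theta=r/(Rd)\le r/n$. By~\eqref{eq:S},
\[
S\ge(1-O(R^{-1/2}))M .
\]

\textbf{The test has almost zero mean under $Q$.} Let $G^+$ be the pseudoinverse and $L=PG^+$. Then
\[
P\beta=LY+P\,\E\beta-LW^\circ ,
\]
and the $r$ nonzero singular values of $L$ are $1+O(\delta)$. Each $a_k$ lies in the range of $P$. So $\ip{a_k}{LY+P\E\beta}$ is Gaussian, with mean $\ip{a_k}{\E\beta}$ and variance $1+O(\delta)$. By~\eqref{eq:mismatch} and~\eqref{eq:frame},
\[
|\E F(LY+P\E\beta)|\le C\omega^{-4}(\delta^2\theta d+\theta M)\le CR^{-1/6}M .
\]
By Lemma~\ref{lem:test}(ii), subtracting $LW^\circ$ changes this expectation by at most $C\omega^{-4}\theta\sqrt d\sqrt{dD}\le Cd\,2^{-R}$. Hence $|\E_QF|\le CR^{-1/6}S$.

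\textbf{Conclusion.} Lemma~\ref{lem:test}(i) gives $\E_\mu F=-(2+O(R^{-1/6}))S$. Apply Lemma~\ref{lem:dev}(a) with the bounds of Lemma~\ref{lem:test}(iii) and with $K+1\le3S$:
\[
(2-CR^{-1/6})S\le\sqrt{2KS}\,\bigl(\sqrt{24}+CR^{-1/6}\bigr).
\]
Therefore $d\Delta\ge K\ge(1-CR^{-1/6})S/12\ge(1-CR^{-1/6})\,d/(12R^3)$.\hfill$\qed$

\subsection{Proof of Theorem~\ref{thm:bounded}(i)}
\label{app:bddlow}

The price $\Gamma$ is invariant under invertible linear maps of $\R^d$. So we may replace $G\alpha$ by $AX$, where $A$ has orthonormal rows and $X=\sqrt3\,\alpha$. Then $K:=\KL(AX\|\gamma_d)=d\,\Gamma(G)$, and we may assume $K\le M$.

Build $F$ from $P=A^\top A$ and $\theta=1/R$. By~\eqref{eq:S}, $S\ge M$, so $K+1\le2S$. Apply Lemma~\ref{lem:dev}(b) to $y\mapsto F(A^\top y)$, and note that $F(A^\top AX)=F(X)$. Parts (i) and (ii) of Lemma~\ref{lem:test} give
\[
(6/5-CR^{-1/6})S\le\sqrt{2KS}\,\bigl(\sqrt{24}+CR^{-1/6}\bigr).
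\]
Since $(6/5)^2/48=3/100$, the claim follows.\hfill$\qed$

\subsection{Proof of Theorem~\ref{thm:binary}(ii)}
\label{app:binup}

\textbf{Setup.} Put $P=A^\top A$ and $z=A^\top Y$, so that $|Y-A\beta|=|P(\beta-z)|$. We can write $z=|Y|\,g/|g|$ with $g\sim\gamma_n$ independent of $|Y|$. Then $z=\rho g+o(\sqrt n)$. Here and below, vector errors are in Euclidean norm and in probability. Given $g$ and $|Y|$, the projection $P$ fixes $g$ and acts on $g^\perp$ as a uniformly random projection of rank $d-1$.

\textbf{A scalar calculation.} Let
\[
\Lambda(\lambda)=\E\log\cosh\lambda Z=\frac{\lambda^2}2-\frac{\lambda^4}4+\frac{\lambda^6}3-\frac{17\lambda^8}{24}+O(\lambda^{10}).
\]
The solution of $\Lambda'(\lambda)=\rho$ is $\lambda=\rho+\rho^3+\rho^5+\frac53\rho^7+O(\rho^9)$. Put $b(x)=\tanh\lambda x$. Then $\E Zb(Z)=\rho$ and $\tau:=\E(b(Z)-\rho Z)^2=O(\rho^6)$.

We have $\E\,\iota(b(Z))=\lambda\rho-\Lambda(\lambda)$, whose derivative in $\rho$ is $\lambda$. The derivative of $J$ is $\rho+\rho^3+\rho^5+\rho^7+\cdots$. Integrating the difference gives
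\begin{equation}
\label{eq:twelfth}
\E\,\iota(b(Z))=J+\rho^8/12+O(\rho^{10}).
\end{equation}

\textbf{A fractional codeword.} Define
\[
\psi_i=\frac{b(g_i)-\rho g_i}{1-\rho^2},\qquad m^0=z+(I-P)\psi .
\]
Then $Pm^0=z$. The projection of $\psi$ onto $g$ is $o(\sqrt n)$. So~\eqref{eq:proj} gives, coordinatewise and with an independent $g'\sim\gamma_n$,
\[
m^0=b(g)+\sigma g'+o(\sqrt n),\qquad\sigma^2=\frac{\rho^2\tau}{1-\rho^2}=O(\rho^8).
\]
Let $m$ be $m^0$ with each coordinate clipped to $[-1,1]$. Let $\Xi$ be the clipped version of $\Xi_0=b(Z)+\sigma Z'$.

The event $|\Xi_0|>1$ requires $|b(Z)|>1-1/R$ or $\sigma|Z'|>1/R$. Its probability is therefore at most $\exp(-R\log^2R/C)$. By the law of large numbers, with probability tending to one,
\begin{equation}
\label{eq:lln}
|m-m^0|^2\le ne^{-10R},\qquad
\frac1n\sum_i\bigl(\log2-\iota(m_i)\bigr)=H+o(1),\qquad
1-\frac{|m|^2}n=s^2+o(1),
\end{equation}
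where $H=\log2-\E\,\iota(\Xi)$ and $s^2=1-\E\,\Xi^2$.

The quantity $\iota(\Xi)$ differs by $O(\Xi_0^{10})$ from the degree-eight Taylor polynomial of $\iota$ evaluated at $\Xi_0$. Hence $\E\,\iota(\Xi)=\E\,\iota(b(Z))+\sigma^2/2+O(\rho^{10})$. Also $s^2=1-\rho^2-\tau+O(\rho^8)$. With~\eqref{eq:twelfth}, these give
\begin{equation}
\label{eq:budget0}
RH=R\log2-RJ-\frac1{12R^3}-\frac\tau2+O(R^{-4}),\qquad
\frac12\log\frac{1-\rho^2}{s^2}=\frac\tau2+O(R^{-4}).
\end{equation}

\textbf{Conditioning.} Condition on $(g,|Y|,P\psi)$, which determines $m$, and assume~\eqref{eq:lln}. Let $E=\operatorname{span}(g,\psi,P\psi)$, a three-dimensional $P$-invariant space. On $E^\perp$, the projection $P$ is conditionally uniform of rank $\ell=d-2$. Write it as $A'^\top A'$, with $A'$ an $\ell\times N$ Haar matrix and $N=n-3$.

Let $\pi$ be the product measure on $\{-1,1\}^n$ with mean $m$, and write $x=\beta-m$. By Chebyshev's inequality there is a set $\mathcal T$ with $\pi(\mathcal T)\to1$ on which, uniformly,
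\[
\pi(\beta)=e^{-nH+o(n)},\qquad|x|^2=ns^2+o(n),\qquad|\operatorname{proj}_Ex|^2=o(n).
\]
For $\beta\in\mathcal T$, let $u_\beta$ be the unit vector in the direction of $\operatorname{proj}_{E^\perp}x$. Define $D_0$, $a$ and the event $\mathcal E_\beta$ by
\[
R\log2+\tfrac12\log D_0=\frac1{12R^3}+\frac{C_1}{R^4},\qquad a=\frac{\rho^2D_0}{s^2},\qquad\mathcal E_\beta=\{|A'u_\beta|^2\le a\}.
\]
On $\mathcal E_\beta$ we have
\begin{equation}
\label{eq:dist}
|Y-A\beta|\le|Px|+|m-m^0|\le\sqrt{dD_0}+\sqrt n\,e^{-5R}+o(\sqrt n).
\end{equation}

Let $p=\Prob(\mathcal E_\beta)$. By~\eqref{eq:cap} and~\eqref{eq:stirling},
\[
\frac{\log p}d\ge RJ+\tfrac12\log D_0+\tfrac12\log\frac{1-\rho^2}{s^2}-CD_0-o(1).
\]
Add $RH$ and use~\eqref{eq:budget0}. The terms in $J$ and $\tau$ cancel. For a sufficiently large absolute constant $C_1$, we obtain
\begin{equation}
\label{eq:budget}
nH+\log p\ge dR^{-4}-o(n).
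\end{equation}

\textbf{Second moment.} Let $\mathcal Z=\sum_{\beta\in\mathcal T}\pi(\beta)\mathbf 1_{\mathcal E_\beta}$, so that $\E\mathcal Z=(1-o(1))p$. For a pair in $\mathcal T$, put $q=\ip{u_\beta}{u_{\beta'}}=\ip x{x'}/(ns^2)+o(1)$.

Fix $\beta$ and $t\le1/8$. If $1-q^2\le t$, then $x'$ is within squared distance $2nt+o(n)$ of $x$ or of $-x$. So all such $\beta'$ lie in two Hamming balls of radius $2nt+o(n)$. With $h_2$ the binary entropy function, their total $\pi$-mass is at most
\begin{equation}
\label{eq:hamming}
\exp\bigl(nh_2(2t)-nH+o(n)\bigr).
\end{equation}
We split $\E\mathcal Z^2/p^2$ into three ranges.

\emph{Range $1-q^2\le R^{-6}$.} Bound the joint probability by $p$. By~\eqref{eq:budget} and~\eqref{eq:hamming}, the contribution is at most $\exp\bigl(d(Rh_2(2R^{-6})-R^{-4})+o(n)\bigr)$. This tends to zero, since $Rh_2(2R^{-6})=O(R^{-5}\log R)$.

\emph{Range $R^{-6}<1-q^2\le1/8$.} By the second bound of Lemma~\ref{lem:haar}(ii), the contribution is at most
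\[
\exp\bigl(nh_2(1/4)-nH+3d\log R+d+o(n)\bigr).
\]
This tends to zero for large $R$, because $H=\log2-O(1/R)$ and $h_2(1/4)<\log2$.

\emph{Range $1-q^2>1/8$.} By the first bound of Lemma~\ref{lem:haar}(ii), the contribution is at most
\[
e^{o(n)}\,\E_{\pi\otimes\pi}\exp\bigl(C\ip x{x'}^2/(Rn)\bigr).
\]
The products $x_ix_i'$ are independent, centered and bounded by $4$. For large $R$, Hoeffding's inequality bounds this expectation by $2$.

Hence $\Prob(\mathcal Z>0)\ge(\E\mathcal Z)^2/\E\mathcal Z^2\ge e^{-o(n)}$.

\textbf{Concentration.} Removing the conditioning, $\Phi=\min_\beta|Y-A\beta|$ satisfies the bound~\eqref{eq:dist} with probability at least $e^{-o(n)}$.

The function $\Phi$ is $1$-Lipschitz in $Y$ and $\sqrt n$-Lipschitz in $A$ for the Frobenius norm. An $L$-Lipschitz function on $SO(n)$ is sub-Gaussian with variance proxy $CL^2/n$~\cite[Ch.~5]{meckes}. Together with Gaussian concentration, this gives $\Prob(|\Phi-\E\Phi|>t)\le2e^{-t^2/C}$. So $\sqrt{\E\Phi^2}$ also satisfies the bound~\eqref{eq:dist}, that is,
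\[
\limsup_{d\to\infty}\sqrt{\E_AD(0,A)}\le\sqrt{D_0}+\sqrt R\,e^{-5R}.
\]
Since $D_0\ge4^{-R}$, the last term changes the logarithm by $O(R^{-4})$.\hfill$\qed$

\subsection{Proof of Theorem~\ref{thm:bounded}(ii)}
\label{app:bddup}

Let $X$ be uniform on $I^n$, where $I=[-\sqrt3,\sqrt3]$, and let $f$ be its density. Let $A$ be a $d\times n$ Haar matrix.

\textbf{A scalar calculation.} Put $\Theta=\rho X_1+\sqrt{1-\rho^2}\,Z$. Its density relative to $\gamma_1$ is $L(t)=\E\,\mathcal K(X_1,t)$, where $\mathcal K$ is the Mehler kernel:
\[
\mathcal K(x,t)=\exp\Bigl(J+\frac{2\rho xt-\rho^2x^2-\rho^2t^2}{2(1-\rho^2)}\Bigr)=\sum_{j\ge0}\frac{\rho^j}{j!}H_j(x)H_j(t).
\]
The functions $H_j^2/j!$ are uniformly bounded on $I$. Hence $\|L-1\|^2_{L^2(\gamma_1)}=\kappa_4^2\rho^8/24+O(\rho^{12})$, and hypercontractivity gives $\|L-1\|_{L^3(\gamma_1)}=O(\rho^4)$. Since $(1+x)\log(1+x)\le x+x^2/2+|x|^3$ for $x\ge-1$,
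\begin{equation}
\label{eq:k}
0\le k:=\E\log L(\Theta)\le\tfrac3{100}\rho^8+O(\rho^{12}).
\end{equation}

Let $b(t)=\E[X_1\mid\Theta=t]$. This is the mean of an exponential tilt of a symmetric law on $I$ with variance $1+O(\rho^2)$. So $b$ is bounded and Lipschitz, and $b(t)=\rho t+O(\rho^3(|t|+|t|^3))$. Because $\E\,\Theta b(\Theta)=\rho$, it follows that $\E b(\Theta)^2=\rho^2+O(\rho^6)$. We also have $|(\log L)'(t)|\le C(1+|t|)$.

\textbf{Smoothing.} Fix a small $\varepsilon>0$. Let $U$ be independent and uniform on the ball $\mathcal B\subset\R^d$ of radius $\varepsilon\sqrt d$, and put $Y'=AX+U$. For fixed $A$ and $V=A^\top U$, data processing gives
\[
h(Y')-h(AX)\le h(X+V)-h(X)\le\sum_i\bigl(h(X_i+V_i)-h(X_i)\bigr).
\]
Bound $h(X_i+V_i)$ by its cross-entropy with the density proportional to $\exp(-\operatorname{dist}(\cdot,I)/\sqrt\varepsilon)$. The $i$th term is then at most $\sqrt\varepsilon+\E|V_i|/\sqrt\varepsilon$, so the sum is at most $2\sqrt\varepsilon\,n$. Since $\E|Y'|^2\ge d$,
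\begin{equation}
\label{eq:smooth}
d\,\Gamma(A)\le\KL(Y'\|\gamma_d)+2\sqrt\varepsilon\,n .
\end{equation}

\textbf{Truncation.} For $y\ne0$, put $g=\sqrt n\,A^\top y/|y|$ and $\mathcal L(g)=\prod_iL(g_i)$. Call $(x,y)$ \emph{typical} if
\begin{gather*}
\bigl||x|^2-n\bigr|\le\varepsilon n,\qquad\bigl||y|-\sqrt d\bigr|\le2\varepsilon\sqrt d,\\
|\log\mathcal L(g)-nk|\le C\varepsilon n,\qquad\Bigl|\sum_ib(g_i)^2-n\,\E b(\Theta)^2\Bigr|\le C\varepsilon n .
\end{gather*}
By~\eqref{eq:proj}, the vector $g$ associated with $Y'$ is within $O(\varepsilon\sqrt n)+o(\sqrt n)$ of a vector of independent copies of $\Theta$. So $(X,Y')$ is typical with probability tending to one. Given $A$, the sub-probability density of $Y'$ on this event is
\[
p_A(y)=\frac1{\vol\mathcal B}\int f(x)\,\mathbf 1\{Ax-y\in\mathcal B,\ (x,y)\text{ typical}\}\,dx .
\]

\textbf{Second moment.} Fix $y$. Then $g$ is uniform on the sphere of radius $\sqrt n$. Given $g$, the restriction $A':g^\perp\to y^\perp$ is Haar, with $\ell=d-1$ and $N=n-1$. We need only consider $y$ and $g$ that meet the typicality conditions.

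Let $x_\perp$ be the component of $x$ orthogonal to $g$. Every $x$ that contributes to $p_A(y)$ satisfies $|A'x_\perp|\le\varepsilon\sqrt d$ and
\begin{equation}
\label{eq:adm}
|x|^2=n(1+O(\varepsilon)),\qquad\ip gx=n(\rho+O(\varepsilon)),\qquad|x_\perp|^2=n(1-\rho^2+O(\varepsilon)).
\end{equation}
Let $\pi_g(x)=f(x)\prod_i\mathcal K(x_i,g_i)/\mathcal L(g)$. This is a product probability density with mean $b(g)$. Under~\eqref{eq:adm},
\[
f(x)=\pi_g(x)\,\mathcal L(g)\,e^{-nJ+O(\varepsilon n)}.
\]

Now apply Lemma~\ref{lem:haar}(i) and~\eqref{eq:stirling}. The factors $e^{nJ}$ cancel, the ball volumes cancel up to $e^{o(n)}$, and $(2\pi e)^{-d/2}=\gamma_d(y)e^{O(\varepsilon n)}$. We obtain
\begin{equation}
\label{eq:second}
\E[p_A(y)^2\mid g]\le\gamma_d(y)^2\,\mathcal L(g)^2\,e^{O(\varepsilon n)+o(n)}\;
\E_{\pi_g\otimes\pi_g}\bigl[(1-q^2)^{-d/2};\ x,x'\text{ satisfy }\eqref{eq:adm}\bigr],
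\end{equation}
where $q$ is the cosine of the angle between $x_\perp$ and $x'_\perp$. We bound the last expectation in two ranges.

\emph{Range $1-q^2\le t_0$.} If $1-q^2\le t$, then $x'$ lies within $\sqrt{3nt}$ of the plane spanned by $g$ and $x$, and $|x'|\le\sqrt{3n}$. This set has volume at most $C^nt^{(n-2)/2}$. Under~\eqref{eq:adm} we have $\pi_g\le C^n$. Summing over dyadic $t\le t_0$ bounds the contribution by $C^nt_0^{(n-2-d)/2}$. For $R\ge3$ and a small absolute constant $t_0$, this is at most $1$.

\emph{Range $1-q^2>t_0$.} Here $(1-q^2)^{-d/2}\le e^{Cdq^2}$. Put $\xi=\ip x{x'}-\sum_ib(g_i)^2$, a sum of independent, centered, bounded terms. By~\eqref{eq:adm} and typicality,
\[
q=\frac{\ip x{x'}/n-\rho^2}{1-\rho^2}+O(\varepsilon),\qquad\text{so}\qquad|q|\le\frac{2|\xi|}n+C(\rho^6+\varepsilon).
\]
For large $R$, Hoeffding's inequality bounds the contribution by $2\exp\bigl(Cd(\rho^{12}+\varepsilon)\bigr)$.

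It remains to average over $g$. In~\eqref{eq:second}, bound one factor $\mathcal L(g)$ by $e^{nk+C\varepsilon n}$. The other has spherical average at most $e^{o(n)}$. To see this, let $\tilde g\sim\gamma_n$, so that $\E\mathcal L(\tilde g)=1$. The event $\bigl||\tilde g|-\sqrt n\bigr|\le1$ is independent of the direction of $\tilde g$ and has probability bounded below. On this event, rescaling $\tilde g$ to the sphere changes $\log\mathcal L$ by $O(\sqrt n)$. Therefore
\begin{equation}
\label{eq:chi}
\E_A\int\frac{p_A(y)^2}{\gamma_d(y)}\,dy\le\exp\bigl(nk+Cd\rho^{12}+C\varepsilon n+o(n)\bigr).
\end{equation}

\textbf{Conclusion.} By Markov's inequality, we can choose $A$ so that the probability $\delta$ of being atypical is $o(1)$ and the integral in~\eqref{eq:chi} is at most twice its mean. Split the law of $Y'$ according to typicality, and use the convexity of divergence.

By Jensen's inequality, the typical part has divergence at most $\log\bigl((1-\delta)^{-2}\int p_A^2/\gamma_d\bigr)$. The atypical part has density at most $1/(\delta\vol\mathcal B)$ and is supported on $|y|^2\le Cn$. So it contributes at most $\delta\bigl(Cn\log(1/\varepsilon)+\log(1/\delta)\bigr)=o(n)$. With~\eqref{eq:smooth} and~\eqref{eq:k},
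\[
\Gamma(A)\le Rk+C\rho^{12}+CR\sqrt\varepsilon+o(1)\le\frac3{100R^3}+\frac C{R^5}+CR\sqrt\varepsilon+o(1).
\]
Let $\varepsilon\to0$ sufficiently slowly as $d\to\infty$.\hfill$\qed$

\end{document}
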